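# Planning for Pure-Past Temporal Goals without Derived Predicates: A Reduction with Sublogarithmic Additive Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to remove derived predicates from the reduction of planning for Pure-Past LTL (PPLTL) goals to standard planning. For a goal whose syntax tree has $n$ nodes, we construct a domain-independent block of conditional effects of size $n^{1+o(1)}$, all of whose conditions are conjunctions of literals. Adding this block to every action, including one new action, turns the goal into a conjunction of literals. Each plan grows by $O(\log n/\log\log n)$ steps in total, however long it is. The reduction is correct for classical planning and for strong and strong-cyclic nondeterministic (FOND) planning, and it also covers Pure-Past Linear Dynamic Logic (PPLDL).

The overhead is optimal up to a constant factor for two classes of polynomial-size compilations: classical ones that translate the initial state literal by literal, and FOND ones that extend the given problem. Finally, suppose that the domain has unconditional effects, at most one nondeterministic choice per action, and $(\log n)^{O(1)}$ action outcomes in all. Then a polynomial-size compilation that may inspect the initial state needs no extra step.

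## 1. Introduction

Compilation is a standard way to plan for temporally extended goals. The goal is absorbed into the actions, and the result is passed to a planner for reachability goals. De Giacomo, Favorito and Fuggitti (2022) showed that this works especially well for PPLTL. Their reduction, related to that of Bacchus et al. (1997) and developed further by Bonassi et al. (2023a,b), adds one fluent per temporal subformula. It attaches the same block of conditional effects to every action and leaves plans unchanged.

That reduction relies on *derived predicates*, which evaluate the entire goal formula in every state. Its authors chose their FOND planner for its support of derived predicates and disjunctive conditions. They remark that other planners, such as PRP (Muise et al., 2012), can be used if one accepts some overhead. We ask how much overhead is necessary when only conditional effects with conjunctive conditions are available.

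The general methods are expensive. Expanding conditions into disjunctive normal form can take exponential space (Gazen and Knoblock, 1997). Evaluating them with auxiliary actions after each step multiplies the plan length by a polynomial (Nebel, 2000). One can instead borrow from hardware monitors and pipeline the evaluation along the syntax tree (see Hebballi et al., 2026). The overhead is then additive, but it is proportional to the height of the formula, which may be linear in its size $n$. Rebalancing is not an option in general, since already $\mathsf Y^n p$ has no equivalent PPLTL formula of smaller temporal depth.

We show that $O(\log n/\log\log n)$ extra steps at the end of the plan suffice, with a block of effects of almost linear size. Here $n$ counts the nodes of the syntax tree. For the two classes of compilations defined in Section 6, both of which contain ours, propositional goals already require this many steps at polynomial size. Thus, up to a constant factor, nested temporal operators cost no more steps than Boolean connectives do.

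We also determine the whole trade-off. When the goal is tracked by a domain-independent block of size $S$, with $n^{1+\varepsilon}\le S\le 2^n$, the optimal worst-case delay is
$$\Theta(\log n/\log\log S).$$
The same bounds hold for the more expressive logic PPLDL, whose treatment De Giacomo et al. (2022) left for future work.

Section 2 recalls the two logics, and Section 3 fixes the planning framework. Section 4 contains the main construction, which Section 5 turns into PDDL. Section 6 proves the lower bounds. Section 7 discusses earlier work, and Section 8 concludes.

## 2. Pure-Past Temporal Logics

PPLTL formulas over a set $\mathcal F$ of propositions are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \mathsf Y\varphi \mid \varphi\,\mathsf S\,\varphi .$$
They are evaluated at the positions $t$ of a nonempty trace $\tau=s_0s_1\cdots$, where $s_t\subseteq\mathcal F$. Atoms and Boolean connectives have their usual meaning. The formula $\mathsf Y\varphi$ holds at $t$ if $t\ge1$ and $\varphi$ holds at $t-1$. The formula $\varphi_1\,\mathsf S\,\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $j\le t$ and $\varphi_1$ holds at $j+1,\dots,t$. We write $\mathsf H\varphi$ for $\neg(\mathit{true}\,\mathsf S\,\neg\varphi)$. A finite trace satisfies $\varphi$ if $\varphi$ holds at its last position.

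PPLDL (De Giacomo et al., 2020) replaces the temporal operators with regular expressions:
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \langle\!\langle\rho\rangle\!\rangle\varphi,
\qquad
\rho ::= \mathsf{step}\mid \varphi? \mid \rho+\rho \mid \rho;\rho \mid \rho^* .$$
On a given trace, each $\rho$ denotes a relation $R(\rho)$ between positions:

- $R(\mathsf{step})=\{(t,t-1): t\ge1\}$;
- $R(\varphi?)=\{(t,t):\varphi\text{ holds at }t\}$;
- $R(\alpha+\beta)=R(\alpha)\cup R(\beta)$;
- $(t,j)\in R(\alpha;\beta)$ iff $(t,i)\in R(\alpha)$ and $(i,j)\in R(\beta)$ for some $i$;
- $R(\alpha^*)$ is the reflexive and transitive closure of $R(\alpha)$.

The formula $\langle\!\langle\rho\rangle\!\rangle\varphi$ holds at $t$ if $\varphi$ holds at some $j$ with $(t,j)\in R(\rho)$. The usual step guarded by a propositional formula $\theta$ is written $\theta?;\mathsf{step}$ here.

The *size* of a formula is the number of nodes of its syntax tree. Since
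$$\mathsf Y\varphi\equiv\langle\!\langle\mathsf{step}\rangle\!\rangle\varphi
\quad\text{and}\quad
\varphi_1\,\mathsf S\,\varphi_2\equiv\langle\!\langle(\varphi_1?;\mathsf{step})^*\rangle\!\rangle\varphi_2,$$
PPLTL embeds into PPLDL with linear growth. We therefore prove the upper bounds for PPLDL. Logarithms are in base 2.

## 3. Planning without Derived Predicates

We work with ground domains over a set $\mathcal F$ of fluents. A *conditional effect* $c\triangleright\ell$ consists of a possibly empty conjunction of literals $c$ and a literal $\ell$.

**Definition 1.** A domain is *flat* if it has no derived predicates and each action consists of:

- a precondition, which is a conjunction of literals;
- a set of conditional effects;
- zero or more `oneof` clauses, whose branches are sets of conditional effects.

The domain is *classical* if it has no `oneof` clause. A *planning problem* $\Gamma=\langle\mathcal D,s_0,\varphi\rangle$ consists of a flat domain, an initial state and a PPLDL goal. The problem is *flat* if its goal is a conjunction of literals.

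When an action is applied, the environment selects one branch of each clause. All conditions are evaluated in the state before the action. As in PDDL, adding a fluent takes priority over deleting it, although the effects that we introduce never conflict.

A *plan* for a classical problem is an applicable sequence of actions whose trace satisfies the goal. A *strategy* is a partial map from histories to applicable actions, and an execution stops where the strategy is undefined. A strategy is *strong* if all its executions are finite and satisfy the goal. It is *strong-cyclic* if this happens with probability one when branches are drawn with fixed positive probabilities. We say *winning* when either notion may be meant.

The next definition describes a block of effects that tracks a goal without knowing the domain.

**Definition 2.** A *flat monitor* consists of a set $X$ of new fluents, an initial valuation $\xi_0$ of $X$, a *verdict* $v\in X$, and one rule $x:=\theta_x$ for each $x\in X$. Each $\theta_x$ is a conjunction or a disjunction of literals over $\mathcal F\cup X$. On a sequence $s_0s_1\cdots$, the monitor evolves by
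$$\xi_{t+1}(x)=\theta_x(s_t,\xi_t).$$
It *tracks $\varphi$ with delay $d\ge1$* if, for every infinite sequence and every $t\ge0$,
$$\xi_{t+d}(v)=1\quad\text{iff}\quad s_0\cdots s_t\models\varphi .$$
Its *size* is the total length of its rules.

A flat monitor performs only one layer of logic per step, yet it receives a new state at every step and may never fall further behind.

## 4. Theoretical Bases to Pipeline Pure-Past Goals

We first represent the goal as a sequential circuit laid out on a tree. We then show that $m$ steps of this circuit can be computed in depth $m$, for a suitable small $m$. Finally, we run that computation as a pipeline.

### 4.1. From Formulas to Tree Networks

**Definition 3.** A *network* is a finite set of Boolean *signals*, one of which is the output. Each signal $g$ has a defining equation of one of three kinds:

- an *input* satisfies $g(t)=1$ iff $p\in s_t$, for a given proposition $p$;
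- a *register* reading a signal $f$ satisfies $g(0)=0$ and $g(t+1)=f(t)$;
- a *gate* is a Boolean function of other signals at the same instant.

Dependencies among gates must be acyclic. In a *tree network of width $w$*, the signals are placed on the nodes of a rooted binary tree, at most $w$ per node, and each equation mentions only signals on the same node or on adjacent nodes.

For PPLTL, the derived predicates and new fluents of De Giacomo et al. (2022) are the gates and registers of a network. For PPLDL, we adapt the classical translation of regular expressions into circuits (Copi et al., 1958; Ulus, 2018).

**Lemma 1.** *Every PPLDL formula $\varphi$ of size $n$ has a tree network with $n$ nodes and width $4$ whose output at time $t$ is $1$ iff $s_0\cdots s_t\models\varphi$.*

*Proof.* We use the syntax tree. Each occurrence of a formula $\psi$ carries a signal $\mathsf{val}_\psi$. Each occurrence of an expression $\rho$ carries signals $\nu_\rho$ and $\mathsf{out}_\rho$, and a further signal $\mathsf{in}_\rho$ is placed on its parent. Atoms are inputs, and Boolean connectives are the corresponding gates. For $\chi=\langle\!\langle\rho\rangle\!\rangle\psi$, we set
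$$\mathsf{in}_\rho=\mathsf{val}_\psi,\qquad \mathsf{val}_\chi=\mathsf{out}_\rho\vee(\nu_\rho\wedge\mathsf{val}_\psi).$$
The remaining equations are as follows.

| $\rho$ | $\nu_\rho$ | $\mathsf{out}_\rho$ | Signals passed down |
|---|---|---|---|
| $\mathsf{step}$ | $0$ | register reading $\mathsf{in}_\rho$ | none |
| $\psi?$ | $\mathsf{val}_\psi$ | $0$ | none |
| $\alpha+\beta$ | $\nu_\alpha\vee\nu_\beta$ | $\mathsf{out}_\alpha\vee\mathsf{out}_\beta$ | $\mathsf{in}_\alpha=\mathsf{in}_\beta=\mathsf{in}_\rho$ |
| $\alpha;\beta$ | $\nu_\alpha\wedge\nu_\beta$ | $\mathsf{out}_\alpha\vee(\nu_\alpha\wedge\mathsf{out}_\beta)$ | $\mathsf{in}_\beta=\mathsf{in}_\rho$, $\ \mathsf{in}_\alpha=\mathsf{out}_\beta\vee(\nu_\beta\wedge\mathsf{in}_\rho)$ |
| $\alpha^*$ | $1$ | $\mathsf{out}_\alpha$ | $\mathsf{in}_\alpha=\mathsf{in}_\rho\vee\mathsf{out}_\alpha$ |

The width and adjacency conditions hold by inspection. The gates are acyclic, because $\mathsf{val}$, $\nu$ and $\mathsf{out}$ can be evaluated bottom-up, and then $\mathsf{in}$ top-down.

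By structural induction, for all $t$:

1. $\mathsf{val}_\psi(t)=1$ iff $\psi$ holds at $t$;
2. $\nu_\rho(t)=1$ iff $(t,t)\in R(\rho)$;
3. $\mathsf{out}_\rho(t)=1$ iff there is $j<t$ with $(t,j)\in R(\rho)$ and $\mathsf{in}_\rho(j)=1$.

Only two cases of (3) need comment.

For $\rho=\alpha;\beta$, the hypothesis on $\beta$ shows that $\mathsf{in}_\alpha(i)=1$ iff some $j\le i$ has $(i,j)\in R(\beta)$ and $\mathsf{in}_\rho(j)=1$. The two disjuncts of $\mathsf{out}_\rho$ then cover an intermediate position $i<t$ and $i=t$, respectively.

For $\rho=\alpha^*$, iterations that stay in place can be dropped. Hence, for $j<t$, we have $(t,j)\in R(\rho)$ iff some $i<t$ has $(t,i)\in R(\alpha)$ and $(i,j)\in R(\rho)$. Induction on $t$ now proves (3) together with the statement that $\mathsf{in}_\alpha(t)=1$ iff some $j\le t$ has $(t,j)\in R(\rho)$ and $\mathsf{in}_\rho(j)=1$. ∎

### 4.2. Evaluating a Window

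A *circuit* has AND and OR gates of unbounded fan-in, and any wire may be negated. Its size counts inputs, gates and wires.

A *window circuit of length $m$* for a network takes a valuation $\sigma$ of the registers and $m$ states $u_1,\dots,u_m$. For the run that starts from $\sigma$ and reads these states, it returns the register valuation after the $m$ steps and the output at the last position.

We build window circuits by decomposing the tree. A *cluster* is a connected set of nodes with at most three edges to the rest of the tree. In particular, single nodes and the whole tree are clusters. The next lemma is a standard separator argument.

**Lemma 2.** *Let $k\ge2$ be an integer. Every cluster $C$ with at least two nodes can be partitioned into at least $2$ and at most $11k$ clusters, each of which is a single node or has at most $|C|/k$ nodes.*

*Proof.* While more than $|C|/k$ nodes remain, mark a lowest node whose remaining subtree has more than $|C|/k$ nodes, and remove that subtree. This marks at most $k-1$ nodes, and every component of unmarked nodes of $C$ has at most $|C|/k$ nodes.

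Also mark the at most three nodes of $C$ that have a neighbor outside $C$. Close the marked set under lowest common ancestors. At most $2k+3$ nodes are now marked.

The parts are the marked nodes and the components of unmarked nodes. A component has at most one upward edge. It also has at most one downward edge, since two marked nodes directly below it would have their lowest common ancestor inside it. So each part is a cluster.

The top of each component is the top of $C$ or a child of a marked node. Hence there are at most $3(2k+3)+1\le11k$ parts. None of them is all of $C$. ∎

We call these parts the *pieces* of $C$. Starting from a tree with $n\ge2$ nodes and splitting recursively, we obtain a hierarchy of fewer than $2n$ clusters. A non-singleton cluster at level $j$ has at most $n/k^j$ nodes, so the hierarchy has height at most
$$h=\lceil\log n/\log k\rceil .$$

For each cluster $C$ of the hierarchy, define three sets of signals:

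- $\mathit{In}(C)$ contains the signals on nodes outside $C$ that are adjacent to $C$.
- $\mathit{Out}(C)$ contains the signals on nodes of $C$ that have a neighbor outside $C$.
- $I(C)$ is the union of $\mathit{Out}(P)$ over the pieces $P$ of $C$. For a singleton, $I(C)=\mathit{Out}(C)$.

The first two sets have at most $3w$ elements, and the third at most $33wk$. Moreover, $\mathit{Out}(C)\subseteq I(C)$, and $\mathit{In}(P)\subseteq\mathit{In}(C)\cup I(C)$ for every piece $P$ of $C$.

Fix an input $(\sigma,u_1,\dots,u_m)$ and a prefix of the window. Let $x$ assign arbitrary values to $\mathit{In}(C)$ on that prefix. By acyclicity, the equations of the signals in $C$, with registers starting from $\sigma$, have a unique solution on the prefix. We denote it by $\mathrm{run}(C,x)$. Runs are *causal*: shortening $x$ shortens the run without changing its remaining values.

An assignment $y$ to $I(C)$ on the same prefix is *consistent with $x$* if, for every piece $P$, the run of $P$ on $(x,y)|_{\mathit{In}(P)}$ agrees with $y$ on $\mathit{Out}(P)$.

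**Lemma 3.** *For a non-singleton cluster $C$, the restriction of $\mathrm{run}(C,x)$ to $I(C)$ is the unique assignment consistent with $x$.*

*Proof.* The restriction of $\mathrm{run}(C,x)$ to a piece solves the equations of that piece, which gives consistency.

Conversely, let $y$ be consistent, and take the union of the runs of the pieces. If an equation of a piece $P$ mentions a signal of another piece $P'$, that signal lies in $\mathit{Out}(P')$. The value supplied for it by $y$ is therefore its value in the run of $P'$. So the union solves all the equations of $C$ and equals $\mathrm{run}(C,x)$. By consistency, its restriction to $I(C)$ is $y$. ∎

Lemma 3 lets us combine the pieces of a cluster by trying all $y$. Trying them on the whole window at once would cost $2^{O(km)}$ gates, which is too many. We instead try eight positions at a time. By causality, a cluster can process one block of positions while its pieces are already processing the next. The number of levels and the number of blocks then add rather than multiply.

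**Theorem 1.** *Fix $w$. Consider a tree network of width $w$ with $n\ge2$ nodes, and an integer $k\ge2$. Let $h=\lceil\log n/\log k\rceil$ and $m=16h$. The network has a window circuit of length $m$, depth at most $m$, and size $n\,2^{O(k+h)}$.*

*Proof.* Divide the window into $2h$ blocks of eight positions. The circuit works in two phases.

*Upward phase.* For every cluster $C$, every $i\le 2h$, and every constant assignment $x$ to $\mathit{In}(C)$ on the first $i$ blocks, we compute
$$V(C,i,x)=\mathrm{run}(C,x)|_{I(C)} .$$
For $i=0$ there is nothing to compute.

If $C$ is a singleton, each bit of $V(C,i,x)$ depends on at most $w(m+1)$ input bits. We compute it in disjunctive normal form, with depth 2 and size $2^{O(m)}$.

Otherwise, let $x^-$ be $x$ without its last block. By causality, $V(C,i,x)$ extends $V(C,i-1,x^-)$ by one block. For each constant assignment $g$ to $I(C)$ on block $i$, let $y_g$ be $V(C,i-1,x^-)$ followed by $g$. Then $y_g$ is consistent with $x$ iff the following holds:
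$$\mathrm{ok}_g=\bigwedge_{P}\ \bigvee_{z,z'}\Big(
(x,y_g)|_{\mathit{In}(P)}=z\ \wedge\ y_g|_{\mathit{Out}(P)}=z'\ \wedge\ V(P,i,z)|_{\mathit{Out}(P)}=z'\Big).$$
Here $P$ ranges over the pieces of $C$, while $z$ and $z'$ range over the constant assignments to $\mathit{In}(P)$ and $\mathit{Out}(P)$ on the first $i$ blocks.

After comparisons between constants are resolved, each bracket is either false or a conjunction of $O(m)$ literals over bits of $V(C,i-1,x^-)$ and $V(P,i,z)$. Thus $\mathrm{ok}_g$ takes three further layers. By Lemma 3, exactly one $g$ passes the test, namely the last block of $V(C,i,x)$. Each bit of that block is the OR of $\mathrm{ok}_g$ over the assignments $g$ in which the bit is 1. This takes a fourth layer.

Let $T(C,i)$ be the largest depth of a bit of any $V(C,i,x)$. We have $T(C,0)=0$, and $T(C,i)\le2$ for singletons. For other clusters,
$$T(C,i)\le4+\max\Big\{T(C,i-1),\ \max_P T(P,i)\Big\}.$$
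By induction, $T(C,i)\le4(\mathrm{height}(C)+i)$, where singletons have height 0 in the hierarchy. The phase therefore ends by depth $4(h+2h)=12h$.

*Downward phase.* Let $x_C$ be the values of $\mathit{In}(C)$ in the actual run of the whole network on the window. Then $\mathrm{run}(C,x_C)$ is the restriction of that run to $C$. For the whole tree, $x_C$ is the empty assignment. Once $x_C$ is available, two layers compute, bit by bit,
$$V(C,2h,x_C)=\bigvee_x\big(x_C=x\ \wedge\ V(C,2h,x)\big).$$
Together with $x_C$, this contains $x_P$ for every piece $P$ of $C$. So $x_C$ is available for all singletons by depth $14h$.

Each value of a signal on a singleton $C$ is a function of $x_C$ and at most $w(m+1)$ input bits. Two more layers compute all these values in disjunctive normal form. They include the required outputs, since the next value of a register is the last value of the signal that it reads. The total depth is at most $14h+2\le m$.

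*Size.* The upward phase ranges over fewer than $2n$ clusters, $2h$ values of $i$, at most $2^{3wm}$ assignments $x$, at most $2^{8\cdot33wk}$ candidates $g$, at most $11k$ pieces, and at most $2^{6wm}$ pairs $(z,z')$. Each combination contributes $O(m)$ wires. The remaining parts of the circuit fit within the same bound, which is $n\,2^{O(k+m)}=n\,2^{O(k+h)}$. ∎

### 4.3. From Windows to Flat Monitors

To start the pipeline, we need a harmless past before time 0. Given a network $N$, let $N^+$ be the network with a new proposition $\mathit{on}$ in which each register reads $\mathit{on}\wedge f$ instead of $f$. If $N$ is a tree network of width $w$, then $N^+$ is a tree network of width $2w+1$.

The next lemma is an instance of look-ahead pipelining (Lin and Messerschmitt, 1991).

**Lemma 4.** *Let $N$ be a network whose output at each time is the truth value of $\varphi$. If $N^+$ has a window circuit $W$ of length $m$, depth at most $m$ and size $Z$, then a flat monitor of size $O(mZ)$ tracks $\varphi$ with delay $m+1$.*

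*Proof.* Fix a sequence $s_0s_1\cdots$. For $t\ge0$, let $u_t=s_t\cup\{\mathit{on}\}$, and let $\sigma_t$ be the register valuation of $N$. For $t<0$, let $u_t=\emptyset$ and $\sigma_t=0$.

For every integer $t$, one step of $N^+$ on $u_t$ takes $\sigma_t$ to $\sigma_{t+1}$. Let $o_t$ be the output in that step. For $t\ge0$, it is the truth value of $\varphi$ at $t$. Setting
$$J_t=(\sigma_{t-m},u_{t-m},\dots,u_{t-1}),$$
we get $W(J_t)=(\sigma_t,o_{t-1})$. For $t\le0$, the tuple $J_t$ is all zero.

Insert copy gates so that $W$ has exactly $m$ layers, each reading only the previous one, with all outputs in layer $m$. The monitor has two kinds of fluents.

- For each proposition $p$ read by $N^+$, there are fluents $p^1,\dots,p^m$, initially false. Their rules are $p^{j+1}:=p^j$ and $p^1:=p$, except that $\mathit{on}^1:=\mathit{true}$. At time $t$, the fluent $p^j$ records whether $p\in u_{t-j}$.
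- For each gate of $W$, there is a fluent whose rule is that gate. Its initial value is the value of the gate on the all-zero input. Layer 1 reads its states from the fluents $p^j$, and its register valuation from the register outputs in layer $m$.

We claim that, at each time $t\ge0$, layer $j$ holds its values on the input $J_{t-j}$. This is true at time 0. If it is true at time $t$, then layer $m$ holds
$$W(J_{t-m})=(\sigma_{t-m},o_{t-m-1}).$$
Hence layer 1 reads exactly $J_t$, and every other layer reads the preceding one. The claim follows for time $t+1$.

Let the verdict be the gate of layer $m$ that carries the output of the network. At time $t+m+1$ it holds $o_t$. ∎

**Theorem 2.** *Let $\varphi$ be a PPLDL formula of size $n\ge2$, let $k\ge2$ be an integer, and let $h=\lceil\log n/\log k\rceil$. A flat monitor of size $n\,2^{O(k+h)}$ tracks $\varphi$ with delay $16h+1$.*

*In particular, one can compute in polynomial time a flat monitor of size $n^{1+O(1/\log\log n)}$ that tracks $\varphi$ with delay $O(\log n/\log\log n)$.*

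*Proof.* Take $N$ from Lemma 1, apply Theorem 1 to $N^+$ with $w=9$, and then apply Lemma 4. Each construction is an explicit enumeration that takes time polynomial in its size bound. For the second statement, take $k=\max\{2,\lceil\sqrt{\log n}\,\rceil\}$. ∎

## 5. Handling Pure-Past Goals in Flat PDDL

Let $\Gamma=\langle\mathcal D,s_0,\varphi\rangle$ have action set $A$, and let a flat monitor track $\varphi$ with delay $d$. The compiled problem $\Gamma'$ has the following components.

**Fluents.** We add the fluents $X$ of the monitor and clock fluents $c_1,\dots,c_d$.

**Initial State.** The original fluents are set by $s_0$ and those of the monitor by $\xi_0$. All clock fluents are false.

**Domain Actions.** A rule $x:=\ell_1\wedge\dots\wedge\ell_r$ becomes the effects
$$\ell_1\wedge\dots\wedge\ell_r\triangleright x,\qquad \neg\ell_i\triangleright\neg x\quad(1\le i\le r).$$
A rule $x:=\ell_1\vee\dots\vee\ell_r$ becomes
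$$\neg\ell_1\wedge\dots\wedge\neg\ell_r\triangleright\neg x,\qquad \ell_i\triangleright x\quad(1\le i\le r).$$
These effects never conflict, and together they perform one step of the monitor. We call them the *block*. Every action in $A$ receives the block and the extra precondition $\neg c_1$.

**Waiting.** There is one new action, `wait`. Its precondition is $\neg c_d$. Its effects are the block, $\mathit{true}\triangleright c_1$, and $c_i\triangleright c_{i+1}$ for $1\le i<d$.

**Goal.** The new goal is $c_d\wedge v$.

**Theorem 3 (Correctness).** *Let $\Gamma$ be a planning problem with a PPLTL or PPLDL goal of size $n$. One can compute in polynomial time a flat problem $\Gamma'$ of size $O(|\Gamma|)+(|A|+1)\,n^{1+o(1)}$, and a number $d=O(\log n/\log\log n)$, with the following properties.*

1. *In the classical case, the plans of $\Gamma'$ are exactly the plans of $\Gamma$ followed by $d$ occurrences of `wait`.*
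2. *In the strong and strong-cyclic cases, a winning strategy for $\Gamma$ becomes one for $\Gamma'$ by waiting $d$ times before stopping. A winning strategy for $\Gamma'$ becomes one for $\Gamma$ by stopping where it would first wait.*

*Proof.* Use the monitor of Theorem 2. The size bound follows from the construction.

The first `wait` disables all original actions, and after $j$ waits exactly the clock fluents $c_1,\dots,c_j$ are true. So a finite execution of $\Gamma'$ consists of an execution $s_0\cdots s_t$ of $\Gamma$, annotated with uniquely determined values of the new fluents, followed by $j\le d$ waits.

The fluent $c_d$ holds at the end iff $j=d$. In that case the monitor has made $t+d$ steps on a sequence that begins with $s_0\cdots s_t$. Hence $v$ holds iff $s_0\cdots s_t\models\varphi$. This proves (1).

For (2), note that the block and `wait` are deterministic. Under either conversion, deleting the final waits and the new fluents is a bijection between the executions of the two strategies, and it preserves finiteness and probabilities. By the preceding paragraph, each successful execution of the given strategy corresponds to a successful execution of the converted one. ∎

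The monitor used above is independent of the domain and of the initial state. If we give up this independence, we can trade the waiting for space by running the monitor ahead on all possible futures.

Suppose that each action has at most one `oneof` clause. An *outcome* is a deterministic action, or a nondeterministic action together with one of its branches.

**Theorem 4.** *Let $\Gamma$ have a PPLTL or PPLDL goal of size $n$. Suppose that its domain has unconditional effects, at most one `oneof` clause per action, and $B\ge1$ outcomes. By adding fluents and effects and replacing the goal, one obtains a flat problem with the same plans and winning strategies, of size*
$$O(|\Gamma|)+B^{O(\log n/\log\log n)}\,n^{1+o(1)} .$$
*This size is always quasi-polynomial, and it is polynomial when $B\le(\log n)^{O(1)}$.*

*Proof.* Take the monitor of Theorem 2, with delay $d$. Let $K$ consist of $X$ and the fluents that occur in $\varphi$, and let $E$ be the set of outcomes.

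Each $e\in E$ defines a map $\delta_e$ on valuations of $K$. It applies the effects of $e$ and the rules of the monitor simultaneously, ignoring preconditions. As the effects of $e$ are unconditional, each coordinate of $\delta_e$ is a conjunction or a disjunction of literals. For a word $u$ over $E$, let $\delta_u$ apply these maps from left to right.

For each $u\in E^d$, introduce a copy $K_u$ of $K$. Let $\zeta_t$ be the valuation $(s_t,\xi_t)$ restricted to $K$. We maintain the invariant
$$K_u=\delta_u(\zeta_t),$$
and compute its initial values at compile time. To outcome $e$ we attach the effects, written as in the block above, that implement
$$K_{u'e'}:=\delta_{e'}(K_{eu'})\qquad(u'\in E^{d-1},\ e'\in E).$$
Since $\zeta_{t+1}=\delta_e(\zeta_t)$, they preserve the invariant. In particular, the new fluents are determined by the original history.

Definition 2 applies to every continuation of the history, whether executable or not. So the verdict in any fixed copy $K_u$ is true iff $s_0\cdots s_t\models\varphi$. We make this fluent the goal. The added size is $B^{d+1}n^{1+o(1)}$. ∎

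## 6. Lower Bounds

A lower bound must restrict the compiler, which could otherwise solve the problem and output a trivial one. We consider two restrictions. The first follows the compilation schemes of Nebel (2000).

**Definition 4.** A *scheme* for a classical domain $\mathcal D$ and a goal $\varphi$ consists of a flat classical domain $\mathcal D'$, a conjunction of literals $G'$, and a translation $s\mapsto s'$ of initial states. Each fluent of $s'$ is given by a fixed conjunction or disjunction of literals over $s$. For every $s$, the problem $\langle\mathcal D',s',G'\rangle$ must be solvable iff $\langle\mathcal D,s,\varphi\rangle$ is. The scheme has *overhead $d$* if shortest plans grow by at most $d$ steps.

A scheme may redesign the actions freely, but it cannot preprocess the initial state. Under the second restriction, the compiler sees the whole problem but keeps its actions.

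**Definition 5.** An *extension* of $\Gamma$ is a flat problem obtained by replacing the goal and adding:

- new fluents, with arbitrary initial values;
- preconditions to the original actions;
- effects on new fluents to the original actions and their branches;
- deterministic *auxiliary* actions that change only new fluents.

It is *sound* if every execution that ends in its goal satisfies the goal of $\Gamma$ once auxiliary steps and new fluents are deleted. It has *overhead $d$* if some winning strategy uses at most $d$ auxiliary actions in each execution.

The construction of Theorem 3 gives a scheme in the classical case and a sound extension in general.

We use the following theorem of Håstad (1986). There is a constant $r_0$ such that, for $H\ge2$ and $r>r_0^H$, every depth-$H$ circuit for the parity of $r$ bits has at least $2^{r^{1/(H-1)}/100}$ gates. His circuits have alternating layers and negations only at the inputs. Converting ours to this form costs a constant factor in depth and a polynomial in size.

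Taking logarithms twice, and noting that $H=\Omega(\log r)$ when $r\le r_0^H$, we find that every parity circuit of depth $H$ and size $Z\ge4$ satisfies
$$H\log\log Z=\Omega(\log r). \tag{1}$$

**Lemma 5.** *Let a flat classical domain and a conjunction of literals $G$ have total size at most $S$, where $S\ge\max\{r,4\}$. For $x\in\{0,1\}^r$, let $s(x)$ be a state each of whose fluents is computed from $x$ by a circuit of depth at most $2$ and size $O(r)$. Suppose that $G$ is reachable from $s(x)$ within $L\ge1$ steps iff $x$ has odd parity. Then $L=\Omega(\log r/\log\log S)$.*

*Proof.* For a fixed action, a constant-depth circuit of size $O(S)$ checks the precondition and computes the successor state. Hence a circuit of depth $O(L)$ and size $L\,S^{O(1)}$ decides whether a fixed sequence of at most $L$ actions leads from $s(x)$ to $G$.

The OR over the at most $(S+1)^L$ sequences computes parity with depth $O(L)$ and size $S^{O(L)}$. By (1),
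$$L\,(\log L+\log\log S)=\Omega(\log r).$$
If $L\le\log S$, this gives the claim. Otherwise, $L>\log S\ge\log r$. ∎

**Theorem 5.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$, the following exist, each with a propositional goal of size at most $n$:*

1. *a classical domain and a goal for which every scheme of size at most $S$ and overhead $d$ satisfies $d+1\ge\gamma\log n/\log\log S$;*
2. *a solvable FOND problem for which every sound extension of size at most $S$ and overhead $d$ satisfies the same inequality, under both strong and strong-cyclic semantics.*

*Here $S\ge n$ is arbitrary.*

*Proof.* When $r$ is a power of two, recursive halving gives a formula $\mathit{odd}$ of size $O(r^2)$ for the parity of $p_1,\dots,p_r$. Choose $r=\Theta(\sqrt n)$ so that the goals below have size at most $n$.

(1) Take the domain over $p_1,\dots,p_r$ with no actions, and the goal $\mathit{odd}$. From a state of odd parity the empty plan succeeds, so the compiled problem has a plan of length at most $d$. From a state of even parity it has no plan. Apply Lemma 5 with $L=d+1$.

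(2) The fluents are $p_1,\dots,p_r$, $q$, $\mathit{tossed}$ and $\mathit{done}$, all initially false. There are three actions.

- `toss` requires $\neg\mathit{tossed}$, sets $\mathit{tossed}$, and has a clause $\mathtt{oneof}(p_i,\neg p_i)$ for each $i$.
- `yes` requires $\mathit{tossed}\wedge\neg\mathit{done}$, and sets $\mathit{done}$ and $q$.
- `no` has the same precondition as `yes`, and sets only $\mathit{done}$.

The goal is $\mathit{done}\wedge(q\leftrightarrow\mathit{odd})$. The agent wins by tossing and then announcing the parity.

Take a sound extension with goal $G'$, and a winning strategy that witnesses overhead $d$. Its executions have at most $d+2$ steps and positive probability, so under either semantics they all end in $G'$. By soundness, the strategy must execute `toss`. Only deterministic auxiliary actions can precede `toss`, so it is executed in one fixed state.

Let $s(x)$ be the successor state for the outcome $x\in\{0,1\}^r$. All effect conditions are evaluated in the fixed state. A fluent is true in $s(x)$ iff a selected effect adds it, or it was true and no selected effect deletes it. This is a depth-2 circuit of size $O(r)$ in $x$.

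From $s(x)$ onward, `toss` is inapplicable, and deleting it leaves a classical domain. If $x$ has odd parity, the strategy reaches $G'$ within $d+1$ steps, and by soundness $q$ then holds. If $x$ has even parity, soundness makes $G'\wedge q$ unreachable. Apply Lemma 5 to $G'\wedge q$ with $L=d+1$. ∎

So the overhead of Theorem 3 is optimal up to a constant factor in both classes, even among compilations of quasi-polynomial size. Theorem 4 does not contradict this. It preprocesses the initial state, and it excludes actions such as `toss`.

**Corollary 1.** *Fix $\varepsilon>0$. Let $d(n,S)$ be the least $d$ such that every PPLTL formula of size at most $n$ is tracked with delay at most $d$ by a flat monitor of size at most $S$. For large $n$ and $n^{1+\varepsilon}\le S\le2^n$,*
$$d(n,S)=\Theta\!\left(\frac{\log n}{\log\log S}\right).$$
*The same holds for PPLDL.*

*Proof.* Apply Theorem 2 with $k=\lfloor\eta\log S\rfloor$, for a small constant $\eta>0$. Then $h=O(\log n/\log\log S)=o(\log n)$. The size is $n^{1+o(1)}S^{O(\eta)}$, which is at most $S$ if $\eta$ is small enough in terms of $\varepsilon$.

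For the lower bound, we may assume $d\le\log n$. The construction of Section 5 turns a monitor of size at most $S$ for $\mathit{odd}$ into a scheme of size $O(S)$ for the domain of Theorem 5(1). Since $d\ge1$, that theorem gives the bound. ∎

These results measure a goal by its syntax tree. One may also count repeated subformulas only once, as the encoding of De Giacomo et al. (2022) permits. The question then becomes a major open problem of circuit complexity.

**Theorem 6.** *The following are equivalent.*

1. *Every PPLTL formula with $M$ distinct subformulas is tracked by a flat monitor of size $M^{O(1)}$ with delay $(\log M)^{O(1)}$.*
2. *Every language in $\mathrm P$ has nonuniform circuits of polynomial size and polylogarithmic depth.*

*Proof.* Assume (1). A polynomial-size circuit over $\neg$ and binary $\wedge$ is a propositional formula with polynomially many distinct subformulas. Run its monitor on the constant sequence $s\,s\,s\cdots$ for as many steps as its delay. Unrolling this run gives the circuit required by (2).

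Assume (2). Applying it to the circuit value problem gives a constant $c$ such that every circuit of size $Z$ has an equivalent one of size $Z^{O(1)}$ and depth $O(\log^cZ)$. By sharing the signals of equal subformulas in Lemma 1, we get a network $N$ with $O(M)$ signals of bounded fan-in. Unrolling $N^+$ gives window circuits of length $m$ and size $O(Mm)$. For $m=\lceil\log^{c+1}M\rceil$ and large $M$, they have polynomial-size equivalents of depth at most $m$. Lemma 4 now gives (1). ∎

## 7. Discussion

De Giacomo et al. (2022) supply the starting point: a block of effects that depends only on the goal and serves classical and FOND planning alike. Theorem 3 keeps both properties without derived predicates or disjunctive conditions. Their encoding remains much smaller for planners that support these features. The constants in our exponents are large, and we make no claim about practical performance.

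Nebel (2000) proved, using circuit lower bounds, that Boolean formulas cannot be compiled into conditional effects with only linear plan growth. He also showed that polynomial growth suffices. Lemma 5 and Theorem 5(1) are a quantitative version of his argument. Our main contribution is the matching upper bound.

That upper bound also applies to Boolean preconditions in classical domains. For each action $a$, add a fluent $\mathit{did}_a$, initially false, which $a$ sets and all other actions clear. Drop the preconditions, and conjoin
$$\mathsf H\bigwedge_a(\mathit{did}_a\to\mathsf Y\,\mathit{pre}_a)$$
to the goal. The plans are unchanged. So Boolean preconditions cost only $O(\log n/\log\log n)$ extra steps, where $n$ is the total size of the preconditions and the goal. This argument does not cover Boolean effect conditions, whose values feed back into the state. Nor does it cover the general recursive axioms studied by Thiébaux et al. (2005).

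Chandra et al. (1984) showed that Boolean formulas have polynomial-size circuits of unbounded fan-in and depth $O(\log n/\log\log n)$. This settles propositional goals at polynomial size. Applied to each step of a temporal goal, it multiplies the plan length by that factor. Theorem 1 computes a window of $\Theta(\log n/\log\log n)$ steps within the same order of depth, which is why our overhead is additive.

Kuhtz and Finkbeiner (2012) used tree contraction, in the tradition of Miller and Reif (1985), to place path checking for LTL with past in $\mathrm{AC}^1(\mathrm{logDCFL})\subseteq\mathrm{AC}^2$. Theirs is the closest algorithm to ours, and contracting a formula over whole sequences of truth values is an idea we take from it. It relies on the planarity of the unrolled temporal operators, and its depth bound is $O(\log^2n)$. We use only short windows and causality. This gives the optimal order of depth, and it allows signals to travel in both directions along the tree, as PPLDL requires.

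Lin and Messerschmitt (1991) showed that look-ahead removes the feedback bottleneck of any finite-state machine. Generic look-ahead works with the state space of the machine, which here can be exponential in $n$. Lemma 4 uses their principle, and Theorem 1 provides a look-ahead circuit of size almost linear in the formula.

## 8. Conclusion

We have shown that PPLTL and PPLDL goals with $n$ syntax-tree nodes can be compiled into conjunctive conditional effects, with a block of almost linear size and $O(\log n/\log\log n)$ extra steps in total. This overhead is optimal up to a constant factor for polynomial-size schemes and sound extensions, and Corollary 1 gives the trade-off between the size and the delay of flat monitors.

Our lower bounds do not cover classical compilations that inspect the initial state. For domains with unconditional effects, Theorem 4 removes all extra steps at quasi-polynomial size. We do not know whether polynomial size always suffices there.
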